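\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}
\newtheorem{remarkS}{Remark}
\renewcommand{\thecond}{S\arabic{cond}}
\renewcommand{\theremarkS}{S\arabic{remarkS}}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wb}{\bar{w}^{*}}
\newcommand{\wbt}{\bar{w}^{*\top}}
\newcommand{\Deff}{D^{\mathrm{eff}}}
\newcommand{\Dtar}{D^{\mathrm{tar}}}
\DeclareMathOperator{\diag}{diag}

\title{A least squares derivation of the canonical gradient\\
for collaborative learning of the average treatment effect}
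\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from several sites can sharpen the estimate of an average treatment effect
in one target population even when outcome distributions differ between sites,
provided that the differences follow a density ratio model. \citet{liduan} gave
the canonical gradient in this model, taking the central step of their proof
from a general theory of weakly aligned data sources. We give a short proof
that does not use that theory. Its one computation shows that the matrix in
their formula is, up to a scalar, the conditional covariance matrix of rescaled
site-membership residuals. The operator in the formula is then an ordinary
least squares fit, and this one fit yields both the leading term and the
efficient score. The density ratios need to be positive and finite, but not
bounded. The proof also shows that a covariate density ratio is missing from
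the printed definition of the matrix. We prove the theorem with this factor
restored, and give a three-site example in which it fails without the factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A hospital that wishes to estimate a treatment effect for its own patients can
often draw on records held by other members of a research network. How much
precision those records add depends on what the sites have in common. The
answer is given by the canonical gradient, whose variance is the semiparametric
efficiency bound and from which efficient estimators are built.

Canonical gradients are available when sites share conditional distributions
\citep{liluedtke,graham} or functionals of them \citep{xu}. \citet{weak} let
the conditional distributions differ by parametric selection bias models.
\citet{liduan} used such models for federated estimation of the average
treatment effect, and their main theorem expresses the canonical gradient
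through a linear operator $\cL$ and a generalized inverse of a matrix $M$.
Their proof projects the target-only gradient onto the tangent space. It takes
the description of that space from \citet{weak}, obtains the main projection
from Lemma~2 of that paper, and uses a formula for the efficient score that is
stated without derivation. It is the only proof of the theorem that we know.
Without covariates and treatment the model is a biased sampling model
\citep{vardi,gvw,gilbert}, where the standard route to such a projection is to
form the score operator, compute its adjoint, and invert the information
operator \citep{bkrw}.

A second line of work reverses the conditioning and treats a density ratio
model as a logistic model for the sample label
\citep{prentice,geyer,qin,chen}. \citet{breslow} study the efficiency of this
reversal in case-control studies. When the label is binary, the orthogonal
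complement of the nuisance tangent space of the partially linear logistic model
is well known (\citealp{bkrw,rr,tchetgen}; see equation~(3) of \citealp{tan}).
We borrow the reversal from this literature, and our regression is the
multi-site form of that binary calculation.

In this work, we show that the reversal reduces the theorem of \citet{liduan}
to linear regression on $k+1$ regressors, where $k$ is the number of source
sites. The matrix $M$ is a multiple of the Gram matrix of this regression. The
points that require care when an operator is inverted then follow from
elementary facts: normal equations always have a solution, any generalized
inverse finds one, and the fit is no longer than the response. No adjoint, rank
calculation or bound on the density ratios is needed. The one statistical
result we import is the classical single-sample gradient of the average
treatment effect. Our last step, which adds the projection onto the efficient
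score, is standard and is also the last step of \citet{liduan}. We have not
been able to consult the proof of Lemma~2 of \citet{weak}, so our comparison is
with the argument as \citet{liduan} present it and with the standard operator
method.

\section{Problem Setup}
\label{sec:setup}

An observation consists of covariates $X$, a binary treatment $A$, an outcome
$Y$ and a site label $S\in\{0,\ldots,k\}$, with joint law $P^0$. Site $0$ is
the target, and the sites in $[k]:=\{1,\ldots,k\}$ are the sources. Put
$V:=(X,A)$, $Z:=(V,Y)$, $\rho_s:=P^0(S=s)>0$ and $Q^0:=P^0(\cdot\mid S=0)$. We
write $E$ and $E_0$ for expectations under $P^0$ and $Q^0$. Identities between
random variables hold almost surely.

Let $\mu(a,x):=E_0[Y\mid A=a,X=x]$ and $\pi(a,x):=Q^0(A=a\mid X=x)>0$. The
parameter of interest is
\[
\phi(P^0)=\psi(Q^0):=E_0[\mu(1,X)-\mu(0,X)].
\]
The model $\cP$ leaves the target law and the law of $(V,S)$ unrestricted,
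apart from overlap. It links the sites through
\begin{equation}\label{eq:model}
p(y\mid v,s)=\frac{w_s(z;\beta_s)}{E_P[w_s(Z;\beta_s)\mid V=v,S=0]}\;
p(y\mid v,S=0),\qquad s\in[k],
\end{equation}
where the functions $w_s$ are known and the Euclidean parameter
$\beta=(\beta_s)_{s\in[k]}$ has unknown true value $\beta^0$. Let $w_s^*(z)$ be
the ratio in \eqref{eq:model} at $P^0$, let $w_0^*:=1$, and let
$\lambda_s(v):=p^0(v\mid S=s)/p^0(v\mid S=0)$. Under the overlap condition in
Appendix~\ref{app:conditions}, both $w_s^*$ and $\lambda_s$ are positive and
finite on the target's support for $V$. We work on that support, and deal with
source observations outside it in Remark~\ref{rem:support}.

A gradient is a mean-zero $D\in L^2(P^0)$ such that
$\frac{d}{dt}\phi(P_t)|_{t=0}=E[Dg]$ for every regular submodel $(P_t)$ with
score $g$. The canonical gradient is the unique gradient in the tangent space,
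that is, in the closed linear span of the scores. Define
\[
d(Z):=\frac{2A-1}{\pi(A,X)}\{Y-\mu(A,X)\},\qquad
\tau(X):=\mu(1,X)-\mu(0,X)-\phi(P^0).
\]
In the nonparametric model for a single sample, $d+\tau$ is the gradient of
$\psi$ at $Q^0$ \citep{rrz,hahn}. Since $P_t(\cdot\mid S=0)$ has score
$g(Z,0)-E_0[g(Z,0)]$, it follows that
\begin{equation}\label{eq:tar}
\Dtar:=D_Y+D_X,\qquad
D_Y:=\frac{\one(S=0)}{\rho_0}\,d(Z),\qquad
D_X:=\frac{\one(S=0)}{\rho_0}\,\tau(X),
\end{equation}
is a gradient of $\phi$ relative to $\cP$.

\section{Regression on site residuals}
\label{sec:methods}

\subsection{Overview}

We first introduce the quantities in the formula of \citet{liduan}. Let
\[
\wb:=(w_0^*,\ldots,w_k^*)^\top,\qquad
r:=\Big(\sum_{s=0}^k\rho_s\lambda_sw_s^*\Big)^{-1},\qquad
r_s:=\rho_s\lambda_sw_s^*\,r,
\]
\[
\Delta:=\diag(\rho_0\lambda_0,\ldots,\rho_k\lambda_k),\qquad
M:=\Delta^{-1}-E_0[r\,\wb\wbt\mid V].
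\]
Let $M^-$ be any measurable generalized inverse, so that $MM^-M=M$. For a
function $f$ of $Z$, set
\begin{equation}\label{eq:L}
\cL(f):=f-E_0[f\mid V]+E_0[f\wbt\mid V]\,(M^-)^\top
\big\{r\wb-E_0[r\wb\mid V]\big\}.
\end{equation}
Operators act on vectors coordinatewise. Let $\xi_m(z)$ be the derivative of
$\log w_m(z;\beta_m)$ at $\beta_m^0$. The score for $\beta$ is the vector
$\dot\ell$ with blocks
\[
\dot\ell_m:=\one(S=m)\{\xi_m(Z)-E[\xi_m(Z)\mid V,S=m]\},\qquad m\in[k].
\]
Finally, put
\[
\tilde d:=r\,d,\qquad
\tilde a:=\sum_{s=0}^k r_s(Z)\,\dot\ell(Z,s),\qquad
\dot\ell^*:=\dot\ell-\big\{\cL(\tilde a)-E[\cL(\tilde a)\mid V,S]\big\}.
\]

The proof has two steps. We describe the scores as additive functions plus
linear combinations of $\dot\ell$, and then project onto the additive functions
by least squares. Both steps are proved in Appendix~\ref{app:proof}.

\subsection{Scores are additive}

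Call a function \emph{additive} if it is a function of $Z$ plus a function of
$(V,S)$, and let $\cA$ be the space of additive functions in $L^2(P^0)$. The
two summands are not required to be square integrable separately. This space
arises because, under \eqref{eq:model}, the log density is an additive function
plus $\log w_s(z;\beta_s)$.

\begin{lemma}\label{lem:scores}
Every score belongs to
$\cT:=\{h+b^\top\dot\ell:\ h\in\cA,\ E[h]=0,\ b\text{ a constant vector}\}$,
and $\cT$ is contained in the tangent space.
\end{lemma}

\subsection{The projection is a least squares fit}

By Bayes' rule, $r_s=P^0(S=s\mid Z)$. Thus the indicator vector
$e:=(\one(S=0),\ldots,\one(S=k))^\top$ satisfies $E[e\mid Z]=\Delta\,r\wb$. Our
regressors are its rescaled residuals,
\[
\varepsilon:=\Delta^{-1}(e-E[e\mid Z])=\Delta^{-1}e-r\wb .
\]
Every function of $(V,S)$ has the form $\gamma(V)^\top\Delta^{-1}e$. Hence
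$\cA$ consists of the square integrable functions of the form
\begin{equation}\label{eq:rep}
h=f(Z)+\gamma(V)^\top\varepsilon .
\end{equation}
Here $f=E[h\mid Z]$, because $E[\varepsilon\mid Z]=0$. In particular, both
terms of \eqref{eq:rep} are square integrable.

\begin{lemma}\label{lem:fit}
Let $g\in L^2(P^0)$ satisfy $E[g\mid V,S]=0$, and put $f:=E[g\mid Z]$. The
orthogonal projection of $g$ onto $\cA$ is
\[
\Pi g=\cL(f)-E[\cL(f)\mid V,S].
\]
\end{lemma}

\section{Theoretical guarantees}
\label{sec:theory}

Applying Lemma~\ref{lem:fit} to $D_Y$ and to $\dot\ell$ gives Theorem~1 of
\citet{liduan}.

\begin{theorem}\label{thm:main}
Let $\beta_s\mapsto w_s(z;\beta_s)$ be differentiable at $\beta_s^0$ for each
$s\in[k]$, and let Condition~\ref{cond:overlap} hold. With the conventions of
Appendix~\ref{app:conditions}, the canonical gradient of $\phi$ at $P^0$
relative to $\cP$ is
\begin{equation}\label{eq:main}
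\begin{split}
\Deff={}&\cL(\tilde d)-E[\cL(\tilde d)\mid V,S]\\
&+\frac{\one(S=0)}{\rho_0}\{\mu(1,X)-\mu(0,X)-\phi(P^0)\}\\
&+E[d\,\dot\ell^{*\top}\mid S=0]\;E[\dot\ell^*\dot\ell^{*\top}]^{-1}\,
\dot\ell^* .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}[Relation to the printed statement]\label{rem:printed}
We have resolved three slips of notation in the way that the algorithm and proof
of \citet{liduan} indicate. The argument of $\cL$ is $\tilde d$, the sum over
treatment levels that defines $d$ carries the indicator $\one(A=a)$, and the
first expectation in the last line is conditional on $S=0$. One further change
is substantive. They print $\Delta=\diag(\rho_s)$, whereas we use
$\Delta=\diag(\rho_s\lambda_s)$. The two agree when $(X,A)$ has the same law at
every site. Section~\ref{sec:example} shows that the theorem is false in
general with the printed $\Delta$.
\end{remark}

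\begin{remark}[When the sources help]
The variance of $\Deff$ is strictly smaller than that of $\Dtar$ unless
$D_Y\in\cT$. A function $h$ is additive exactly when every difference
$h(Z,s)-h(Z,0)$ is a function of $V$. Taking $h=D_Y-b^\top\dot\ell$, we see
that the sources give no gain if and only if, for every $s\in[k]$, the function
$d$ is a constant linear combination of the coordinates of $\xi_s$ plus a
function of $V$.
\end{remark}

\section{Numerical Illustration}
\label{sec:example}

This section justifies the change to $\Delta$ and is not used in the proof.
Take no covariates, $k=2$ and $\rho_s=1/3$. The probability of treatment is
$1/3$ at the target and $2/3$ at each source. At the target, $Y$ is
Bernoulli$(1/2)$ in both arms. Let $w_s=\exp(\beta_say)$ and
$\beta^0=(\log3,0)$. All the hypotheses hold, and $D_X=0$.

On $\{A=1\}$ we have $\lambda_1=\lambda_2=2$ and $w_2^*=1$. Listing values at
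$y=0,1$, we also have $w_1^*=(1/2,3/2)$, $r=(3/4,1/2)$ and
$\tilde d=(-9/8,3/4)$. Writing $M'$ for the matrix built from the printed
$\Delta$, we find on this event that
\[
M=\frac1{32}\begin{pmatrix}76&-18&-20\\-18&27&-18\\-20&-18&28\end{pmatrix},
\quad
M'=\frac1{32}\begin{pmatrix}76&-18&-20\\-18&75&-18\\-20&-18&76\end{pmatrix},
\quad
E_0[\tilde d\,\wb\mid A=1]=\frac1{32}\begin{pmatrix}-6\\9\\-6\end{pmatrix}.
\]
The last vector equals both $M(0,1/3,0)^\top$ and
$\frac3{37}M'(-1,1,-1)^\top$. So $\cL(\tilde d)$ has slope $2$ in $y$ when $M$
is used, and slope $2\kappa$ with $\kappa=36/37$ when $M'$ is used. Each
coordinate of $\tilde a$ vanishes on $\{A=0\}$. On $\{A=1\}$ it is a multiple
of $\tilde d$, since both are functions of a binary variable with conditional
mean zero under $P^0$. Using $M'$ therefore replaces $\dot\ell^*$ by
$\dot\ell':=\dot\ell-\kappa\Pi\dot\ell$.

Let $U:=A(Y-E[Y\mid A,S])\in\cA$, so that $\dot\ell_s=\one(S=s)U$. Every
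function supported on $\{A=1\}$ is a function of $(A,S)$ plus a linear
combination of $U$, $\dot\ell_1$ and $\dot\ell_2$. By Lemma~\ref{lem:scores},
every gradient therefore equals $D_Y$ on $\{A=1\}$. With $M'$, formula
\eqref{eq:main} on this event is $2\kappa U$ plus the projection of $AD_Y$ onto
the span of $\dot\ell'$. If this sum were $AD_Y$, then $U$ would be orthogonal
to $\dot\ell'$. However,
\[
E[U\dot\ell'_s]=(1-\kappa)\,E[\one(S=s)U^2]>0 .
\]
Hence the formula with the printed $\Delta$ is not a gradient.

\section*{Appendix}
\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
Let $(P_t)$ be a regular submodel with score $g$, and let $b$ be the derivative
of its parameter $\beta(t)$ at $0$. By \eqref{eq:model}, there are functions
$\alpha_{s,t}$ of $v$ alone such that
\begin{equation}\label{eq:logit}
\log p_t(z,s)-\log p_t(z,0)=\alpha_{s,t}(v)+\log w_s(z;\beta_s(t)),
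\qquad s\in[k],
\end{equation}
wherever both densities are positive. Differentiability in quadratic mean gives
$2t^{-1}(\sqrt{p_t/p^0}-1)\to g$ in $L^2(P^0)$. Hence
$t^{-1}\log(p_t/p^0)\to g$ almost surely along some sequence $t\to0$. Since
every $r_s$ is positive, for almost every $z$ this convergence holds for all
$s$ at once. Take difference quotients in \eqref{eq:logit} along this sequence.
Those of the left side and of the last term converge, so those of
$\alpha_{s,t}(v)$ converge too, say to $c_s(v)$. Thus
\[
g(Z,s)-g(Z,0)=c_s(V)+b_s^\top\xi_s(Z).
\]
It follows that $g-b^\top\dot\ell$ is $g(Z,0)$ plus a function of $(V,S)$. It
is also square integrable with mean zero, so $g\in\cT$.

Conversely, $b^\top\dot\ell$ is the score obtained by moving only $\beta$. If
$h=f(Z)+c(V,S)$ is bounded, let $p_t\propto\exp(th)\,p^0$. As functions of $y$,
\[
p_t(y\mid v,s)\ \propto\ \exp\{tf(z)\}\,w_s(z;\beta_s^0)\,p^0(y\mid v,S=0)
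\ \propto\ w_s(z;\beta_s^0)\,p_t(y\mid v,S=0).
\]
So this path stays in $\cP$, and its score is $h-E[h]$. Finally, any $h\in\cA$,
written as in \eqref{eq:rep}, is the $L^2$ limit of the bounded additive
functions
$f\,\one(|f|\le n)+\gamma^\top\varepsilon\,\one(|\Delta^{-1}\gamma|\le n)$, by
dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Given $V$, the vector $\varepsilon$ is bounded, and we regress $g$ on it. Put
$\lambda^\dagger:=P^0(S=0\mid V)/\rho_0>0$. Since $r=P^0(S=0\mid Z)/\rho_0$, we
have $E[r\,u(Z)\mid V]=\lambda^\dagger E_0[u(Z)\mid V]$ whenever either side is
defined. The multinomial covariance formula gives
$E[\varepsilon\varepsilon^\top\mid Z]=r\{\Delta^{-1}\diag(\wb)-r\wb\wbt\}$.
Using $E_0[w_s^*\mid V]=1$ and $E[g\mid V,S]=0$, we obtain
\begin{equation}\label{eq:gram}
E[\varepsilon\varepsilon^\top\mid V]=\lambda^\dagger M,\qquad
E[\varepsilon g\mid V]=-E[r\wb f\mid V]=-\lambda^\dagger E_0[f\wb\mid V].
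\end{equation}
Normal equations are always consistent, so $\gamma:=-M^-E_0[f\wb\mid V]$ solves
$E[\varepsilon\varepsilon^\top\mid V]\gamma=E[\varepsilon g\mid V]$. Being a
least squares fit, $\gamma^\top\varepsilon$ satisfies
$E[(\gamma^\top\varepsilon)^2\mid V]\le E[g^2\mid V]$. Hence
$\hat g:=f+\gamma^\top\varepsilon$ belongs to $\cA$. Because
$E[\varepsilon\mid Z]=0$, its residual satisfies
\[
E[g-\hat g\mid Z]=0,\qquad E[(g-\hat g)\,\varepsilon\mid V]=0 .
\]
The residual is therefore orthogonal to both terms of \eqref{eq:rep}, and
$\hat g=\Pi g$.

Both $\hat g$ and, by \eqref{eq:L}, $\cL(f)$ equal $f-\gamma^\top r\wb$ plus a
function of $(V,S)$. They therefore agree after centering given $(V,S)$. But
$\hat g$ is already centered: $\cA$ contains all square integrable functions of
$(V,S)$, so $E[\hat g\mid V,S]=E[g\mid V,S]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
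Both $D_Y$ and $\dot\ell$ have mean zero given $(V,S)$. Since
$r_s=P^0(S=s\mid Z)$, we have $E[D_Y\mid Z]=\tilde d$ and
$E[\dot\ell\mid Z]=\tilde a$. By Lemma~\ref{lem:fit},
$\dot\ell^*=\dot\ell-\Pi\dot\ell$, and \eqref{eq:main} reads
\[
\Deff=\Pi D_Y+D_X+b^\top\dot\ell^*,\qquad
b:=E[\dot\ell^*\dot\ell^{*\top}]^{-1}E[\dot\ell^*D_Y].
\]
The functions $\Pi D_Y$, $D_X$ and $b^\top\Pi\dot\ell$ are mean-zero elements
of $\cA$, so $\Deff\in\cT$. The difference
\[
\Dtar-\Deff=(D_Y-\Pi D_Y)-b^\top\dot\ell^*
\]
is orthogonal to $\cA$, because each of its two terms is. It is orthogonal to
$\dot\ell^*$ by the choice of $b$, and hence to
$\dot\ell=\dot\ell^*+\Pi\dot\ell$. By Lemma~\ref{lem:scores}, it is orthogonal
to every score. Thus $\Deff$ is a gradient that lies in the tangent space.
\end{proof}

\section{Regularity conditions}
\label{app:conditions}

Let $G:=\{v:p^0(v\mid S=0)>0\}$ be the target's support for $V$.

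\begin{cond}\label{cond:overlap}
For each $s\in[k]$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textit{(Alignment)} $P^0$ satisfies \eqref{eq:model} with
$\beta_s=\beta_s^0$ for $v\in G$;
\item \textit{(Overlap)} $0<\lambda_s<\infty$ and $0<w_s^*<\infty$ hold
$Q^0$-almost surely.
\end{enumerate}
\end{cond}

This is weaker than Condition~S1 of \citet{liduan}. They assume that the target
law of $V$ is absolutely continuous with respect to each source law, which
gives the first half of (b). They also bound $\lambda^\dagger/w_s^*$ away from
zero and infinity, which gives the second half. The proof is unchanged if their
bounds are made part of the model, since a bounded tilt alters each density by
a bounded factor.

We use the following conventions, which the statement of the theorem
presupposes. The functions $d$ and $\tau$ belong to $L^2(Q^0)$. The function
$\dot\ell$ is the score of the submodel in which only $\beta$ varies, as it is
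defined to be by \citet{liduan}, and scores are understood in quadratic mean.
The matrix inverted in \eqref{eq:main} is nonsingular. A regular submodel is a
path $(P_t)$ in $\cP$ through $P^0$ that is differentiable in quadratic mean at
$t=0$, whose parameter $\beta(t)$ is differentiable at $0$ with
$\beta(0)=\beta^0$, and whose target laws $Q_t:=P_t(\cdot\mid S=0)$ form a
regular submodel for the single-sample problem.

When $Y$ or $1/\pi$ is unbounded, regularity in the single-sample problem
includes a condition that permits differentiation under the integral sign. Its
exact form does not matter here. The first half of Lemma~\ref{lem:scores} does
not use it, and the second half uses only paths with $Q_t=Q^0$ or with
$q_t\propto\exp(th)q^0$ for a bounded function $h$ of $Z$. Along the latter
paths the classical formula needs no further assumption. Indeed, for $|t|\le1$
the outcome regression $\mu_t$ under $Q_t$ satisfies
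\[
\mu_t-\mu=\frac{E_0[(Y-\mu)\{\exp(th)-1\}\mid V]}{E_0[\exp(th)\mid V]},\qquad
|\mu_t-\mu|\le C|t|\,E_0\big[|Y-\mu|\,\big|\,V\big],
\]
for a constant $C$. Moreover
$\sum_aE_0\{E_0[\,|Y-\mu|\mid A=a,X]\}=E_0|d|<\infty$. Dominated convergence
now gives $\frac{d}{dt}\psi(Q_t)|_{t=0}=E_0[(d+\tau)h]$.

\begin{remarkS}[Source observations outside the target's support]
\label{rem:support}
A source may give positive probability to $\{V\notin G\}$. There the target's
conditional law is undefined and \eqref{eq:model} imposes no restriction. Set
$\dot\ell$, $\dot\ell^*$ and $\Deff$ to zero on this event, and let $\cA$
consist of the square integrable functions that are additive on $\{V\in G\}$.
The proof of Lemma~\ref{lem:scores} applies on $\{V\in G\}$. Off this event any
bounded tilt stays in the model, and ordinary truncation gives the
approximation. The proof of Lemma~\ref{lem:fit} is conditional on $V$. It shows
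that a function vanishing off $\{V\in G\}$, as $D_Y$ and $\dot\ell$ do, has the
stated projection on that event and projection zero elsewhere. The proof of the
theorem is then unchanged.
\end{remarkS}

\begin{remarkS}[Smoothness of $\beta(t)$]
The theorem remains true if regular submodels are only required to satisfy
$\beta(t)\to\beta^0$. Consider the sequence $t\to0$ in the proof of
Lemma~\ref{lem:scores}. If $\{\beta(t)-\beta^0\}/t$ converges along a
subsequence, that proof applies with $b$ equal to the limit. Otherwise
$|\beta(t)-\beta^0|/|t|\to\infty$, and we divide the increments in
\eqref{eq:logit} by $|\beta(t)-\beta^0|$ instead of $t$. Along a subsequence
this gives a unit vector $b$ for which every $b_s^\top\xi_s$ is a function of
$V$. Then $b^\top\dot\ell=0$ and hence $b^\top\dot\ell^*=0$, which contradicts
the nonsingularity of $E[\dot\ell^*\dot\ell^{*\top}]$.
\end{remarkS}

\end{appendices}

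\begin{thebibliography}{99}

\bibitem[Bickel et~al.(1993)]{bkrw}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y. and Wellner, J.~A. (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press.

\bibitem[Breslow et~al.(2000)]{breslow}
Breslow, N.~E., Robins, J.~M. and Wellner, J.~A. (2000).
On the semi-parametric efficiency of logistic regression under case-control
sampling. \emph{Bernoulli} 6, 447--455.

\bibitem[Chen(2007)]{chen}
Chen, H.~Y. (2007). A semiparametric odds ratio model for measuring
association. \emph{Biometrics} 63, 413--421.

\bibitem[Geyer(1994)]{geyer}
Geyer, C.~J. (1994). Estimating normalizing constants and reweighting mixtures
in Markov chain Monte Carlo. Technical Report 568, School of Statistics,
University of Minnesota.

\bibitem[Gilbert(2000)]{gilbert}
Gilbert, P.~B. (2000). Large sample theory of maximum likelihood estimates in
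semiparametric biased sampling models. \emph{Annals of Statistics} 28,
151--194.

\bibitem[Gill et~al.(1988)]{gvw}
Gill, R.~D., Vardi, Y. and Wellner, J.~A. (1988). Large sample theory of
empirical distributions in biased sampling models. \emph{Annals of Statistics}
16, 1069--1112.

\bibitem[Graham et~al.(2024)]{graham}
Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for
semiparametric data fusion with individual-level data. arXiv:2409.09973.

\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient
semiparametric estimation of average treatment effects. \emph{Econometrica} 66,
315--331.

\bibitem[Li and Duan(2024)]{liduan}
Li, S. and Duan, R. (2024). Efficient collaborative learning of the average
treatment effect. arXiv:2410.02941, revised version.

\bibitem[Li et~al.(2025)]{weak}
Li, S., Gilbert, P.~B., Duan, R. and Luedtke, A. (2025). Data fusion using
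weakly aligned sources. \emph{Journal of the American Statistical Association}.
arXiv:2308.14836.

\bibitem[Li and Luedtke(2023)]{liluedtke}
Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion.
\emph{Biometrika} 110, 1041--1054.

\bibitem[Prentice and Pyke(1979)]{prentice}
Prentice, R.~L. and Pyke, R. (1979). Logistic disease incidence models and
case-control studies. \emph{Biometrika} 66, 403--411.

\bibitem[Qin(1998)]{qin}
Qin, J. (1998). Inferences for case-control and semiparametric two-sample
density ratio models. \emph{Biometrika} 85, 619--630.

\bibitem[Robins and Rotnitzky(2001)]{rr}
Robins, J.~M. and Rotnitzky, A. (2001). Comment on ``Inference for
semiparametric models: some questions and an answer'' by Bickel and Kwon.
\emph{Statistica Sinica} 11, 920--936.

\bibitem[Robins et~al.(1994)]{rrz}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression
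coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association} 89, 846--866.

\bibitem[Tan(2019)]{tan}
Tan, Z. (2019). On doubly robust estimation for logistic partially linear
models. arXiv:1901.09138.

\bibitem[Tchetgen~Tchetgen et~al.(2010)]{tchetgen}
Tchetgen~Tchetgen, E.~J., Robins, J.~M. and Rotnitzky, A. (2010). On doubly
robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97,
171--180.

\bibitem[Vardi(1985)]{vardi}
Vardi, Y. (1985). Empirical distributions in selection bias models.
\emph{Annals of Statistics} 13, 178--203.

\bibitem[Xu et~al.(2026)]{xu}
Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external
data under exchangeability of conditional functionals. arXiv:2612.41554.

\end{thebibliography}

\end{document}
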